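# A Short Proof of the Maximum Throughput Loss Formula for Granular Traffic Splitting

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of Bi and Tang's formula for the largest throughput lost when K path rates in [0, 1] are optimally rounded down so that every split ratio is a multiple of 1/p. The proof is self-contained and covers all positive integers K and p. A counting identity from apportionment expresses the loss of each rate vector as a maximum. Exchanging the order of maximization then gives the formula and a rate vector attaining it. Their results on the relative loss and on the loss under convex relaxation follow in a few more lines.**

## I. Introduction

Routers can divide traffic among paths only with finite precision, so an ideal multipath solution has to be rounded before it is used. Bi and Tang [1] bounded the resulting loss of network utility when all split ratios must be multiples of $1/p$. For linear utility, their bound is built from the numbers $\rho_K$, the largest throughput that optimal rounding can cost a user with $K$ paths of rate at most one. Their main result [1, Theorem 6] is the formula

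$$
\rho_K=\max_{\Gamma=p,\ldots,p+K-1}\frac{\Gamma-p}{\lceil \Gamma/K\rceil}. \tag{1}
$$

The only earlier proof of (1) that we know is the one in [1], which proceeds by locating a maximizer of the nonconcave loss function. It first bounds the relative loss, using an exchange argument on a dense set and continuity. It then introduces a class of "integral" rate vectors and computes their loss and maximum throughput in two lemmas. Finally, it applies two different perturbations to show that a suitably chosen maximizer belongs to this class.

The proof given here needs no information about the maximizers. Rounding asks how large a multiple of an integer vector fits *below* the rate vector. We ask instead how small a multiple of a slightly larger integer vector fits *above* it. The two questions have the same answer (Lemma 1), but the second turns $\rho_K$ from a max–min into a plain maximum, which can be evaluated one variable at a time (Theorem 3). The upper and lower bounds in (1) come from the same calculation, and ties and zero rates need no separate treatment.

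Lemma 1 is not new in substance. If rates are read as votes and $p$ as a number of seats, an optimal rounding is given by the Jefferson–D'Hondt method [2], and the loss corresponds to the residual vote studied by Medzihorsky [3]. The same problem appears as stick division in [4]. The lemma is a form of the min–max description of divisor methods [2], combined with the one-seat shift between the methods of Jefferson and Adams [5, Eq. (3.13)]. Ingredients are also present in [1]: the pigeonhole step occurs in the proof of Lemma 3 there, inequality (8) there gives a cover of a generic rate vector, and balanced integer vectors are used in Lemma 4 there. Our contribution is the exchange of maxima that the lemma makes possible. None of the cited results is assumed below.

Section II fixes the notation, and Section III proves (1). Section IV, which is not needed for (1), recovers the result of [1] on convex relaxation.

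## II. Model and Notation

Fix positive integers $K$ and $p$, and write

$$
n=p+K-1.
$$

A *rate vector* is a point of $\mathcal I_K=[0,1]^K$, and its throughput is $\|x\|_1$. Inequalities between vectors are componentwise. The scaled split ratios form the finite set

$$
\mathcal A=\Big\{\alpha\in\mathbb Z^K \,\Big|\, \alpha_k\ge 0 \text{ for all } k,\ \sum_{k=1}^K\alpha_k=p\Big\}.
$$

The rate vectors allowed by the granularity constraints form the set

$$
\mathcal S_K=\{\lambda\alpha \mid \lambda\ge0,\ \alpha\in\mathcal A\}\cap\mathcal I_K .
$$

As in [1], the *throughput loss* of $x\in\mathcal I_K$ is

$$
\phi_K(x)=\min\{\|x\|_1-\|y\|_1 \mid y\in\mathcal S_K,\ y\le x\}.
$$

Since $\|\lambda\alpha\|_1=p\lambda$, we have $\phi_K(x)=\|x\|_1-p\lambda(x)$, where

$$
\lambda(x)=\max\{\lambda\ge0 \mid \lambda\alpha\le x\text{ for some }\alpha\in\mathcal A\}.
$$

The maximum loss and the maximum relative loss are

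$$
\rho_K=\max_{x\in\mathcal I_K}\phi_K(x),\qquad
\rho_K^R=\max_{x\in\mathcal I_K,\ x\ne0}\frac{\phi_K(x)}{\|x\|_1}.
$$

They enter the network bounds of [1] for linear and logarithmic utility, respectively. The proofs below also show that both maxima are attained.

## III. Determining the Maximum Loss

### A. The Throughput Loss as a Maximum

Alongside $\mathcal A$, consider the finite nonempty set

$$
\mathcal B=\Big\{\beta\in\mathbb Z^K \,\Big|\, \beta_k\ge 1 \text{ for all } k,\ \sum_{k=1}^K\beta_k=n\Big\}.
$$

**Lemma 1:** For every $x\in\mathcal I_K$,

$$
\lambda(x)=\min\{t\ge0 \mid x\le t\beta\text{ for some }\beta\in\mathcal B\}.
$$

*Proof:* The minimum exists, since it equals $\min_{\beta\in\mathcal B}\max_k x_k/\beta_k$.

Suppose $x\le t\beta$ with $\beta\in\mathcal B$, and take $\alpha\in\mathcal A$ with $\lambda(x)\alpha\le x$. Since $\sum_k(\beta_k-1)=p-1<\sum_k\alpha_k$, some $k$ has $\alpha_k\ge\beta_k$. Then $\lambda(x)\beta_k\le x_k\le t\beta_k$, so $t\ge\lambda(x)$.

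Conversely, let $t>\lambda(x)$. The integers $\lfloor x_k/t\rfloor$ sum to at most $p-1$, for otherwise they would dominate some $\alpha\in\mathcal A$, giving $t\alpha\le x$. Hence the positive integers $\lfloor x_k/t\rfloor+1$ sum to at most $n$. Increasing one of them if necessary gives $\beta\in\mathcal B$ with $x\le t\beta$. The minimum is therefore at most $t$ for every $t>\lambda(x)$. ∎

Substituting into $\phi_K(x)=\|x\|_1-p\lambda(x)$ gives

$$
\phi_K(x)=\max\{\|x\|_1-pt \mid t\ge0,\ \beta\in\mathcal B,\ x\le t\beta\}. \tag{2}
$$

### B. The Value of $\rho_K^R$ for Logarithmic Utility

The relative loss can be read off at once, although the proof of (1) does not use it. The upper bound is [1, Theorem 2], and it also follows from the Jefferson case of [5, Theorem 3.3].

**Corollary 2:** We have $\rho_K^R=(K-1)/n$. This value is attained by every rate vector $t\beta\in\mathcal I_K$ with $t>0$ and $\beta\in\mathcal B$.

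*Proof:* The constraint $x\le t\beta$ in (2) implies $t\ge\|x\|_1/n$, with equality if $x=t\beta$. Thus $\phi_K(x)\le(1-p/n)\|x\|_1$, with equality for the stated vectors. ∎

### C. The Value of $\rho_K$ for Linear Utility

Since $n\ge K$, the set $\mathcal B$ contains a vector $\beta^*$ whose components differ from one another by at most one. The main theorem now follows by maximizing (2) first over $x$, then over $t$, and last over $\beta$.

**Theorem 3:** For all positive integers $K$ and $p$,

$$
\rho_K=\max_{m=1,2,\ldots}\frac{\min\{mK,n\}-p}{m}
=\max_{\Gamma=p,\ldots,p+K-1}\frac{\Gamma-p}{\lceil \Gamma/K\rceil}. \tag{3}
$$

*Proof:* By (2), $\rho_K$ is the maximum of $\|x\|_1-pt$ over all $\beta\in\mathcal B$, $t\ge0$ and $x$ satisfying $0\le x_k\le\min\{1,t\beta_k\}$ for every $k$.

1) For fixed $\beta$ and $t$, the best choice is $x_k=\min\{1,t\beta_k\}$, with value

$$
g_\beta(t)=\sum_{k=1}^K\min\{1,t\beta_k\}-pt .
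$$

2) The function $g_\beta$ is continuous and piecewise linear on $[0,\infty)$, with breakpoints $1/\beta_k$. Its first slope is $K-1\ge0$ and its last slope is $-p<0$, so it attains its maximum at a breakpoint. We may therefore restrict $t$ to the values $1/m$ with $m$ a positive integer.

3) For each such $m$,

$$
g_\beta(1/m)=\frac{\sum_{k}\min\{m,\beta_k\}-p}{m}\le\frac{\min\{mK,n\}-p}{m}.
$$

Equality holds for $\beta=\beta^*$, whose components are either all at least $m$ or all at most $m$. This proves the first equality in (3).

The middle expression in (3) is the maximum of $(\Gamma-p)/m$ over integers $m\ge1$ and $\Gamma\le\min\{mK,n\}$. As $\rho_K\ge0$, we may require $\Gamma\ge p$. For fixed $\Gamma\in\{p,\ldots,n\}$, the smallest admissible $m$ is optimal, and it equals $\lceil\Gamma/K\rceil$. This proves the second equality. ∎

The proof also supplies a worst-case rate vector, namely $x_k=\min\{1,\beta_k^*/m\}$ for any optimal $m$ in (3).

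Two examples from [1] illustrate the calculation. For $K=2$ and $p=4$, we have $\beta^*=(2,3)$ and $m=3$, which gives $\rho_2=1/3$ at $x=(2/3,1)$. For $K=3$ and $p=2$, we have $\beta^*=(2,1,1)$, and $g_{\beta^*}$ equals $1$ throughout $[1/2,1]$. This flat piece corresponds to the maximizers $(1,t,t)$, which make a tie-breaking condition necessary in [1, Lemma 5]. Step 2 simply takes one of its endpoints.

## IV. Throughput Loss under Convex Relaxation

Put $q=\lceil p/K\rceil$ and $C_K=p/q$. Every $\alpha\in\mathcal A$ has a component at least $q$, so every vector in $\mathcal S_K$ has throughput at most $C_K$. The convex relaxation of [1] accordingly replaces $\mathcal I_K$ by

$$
\mathcal T_K=\{x\in\mathcal I_K \mid \|x\|_1\le C_K\}.
$$

Let $\rho_K^C$ be the maximum of $\phi_K$ on $\mathcal T_K$. The next statement is [1, Theorem 7] together with its consequence for $\rho_K^C$. We use the same test vector as [1] and similar arithmetic.

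**Corollary 4:** Some nonzero $x\in\mathcal I_K$ has relative loss $(K-1)/n$ and satisfies $\|x\|_1\ge C_K$ or $\phi_K(x)=\rho_K$. Consequently,

$$
\rho_K^C=\min\Big\{\rho_K,\ \frac{K-1}{n}\,C_K\Big\}. \tag{4}
$$

*Proof:* Let $h=\lceil n/K\rceil\in\{q,q+1\}$ and $x=\beta^*/h\in\mathcal I_K$. Then $\|x\|_1=n/h$, and Corollary 2 gives $\phi_K(x)=(K-1)/h$.

Suppose $\|x\|_1<C_K$. Since $n\ge p$, this forces $h=q+1$. Set $\omega=qK-p$. The inequality $n/(q+1)<p/q$ rearranges to $\omega<q$. Also, $h>q$ means $qK<n$, that is, $\omega+1\le K-1$. Hence

$$
\frac{\omega}{q}\le\frac{\omega+1}{q+1}\le\frac{K-1}{q+1}=\phi_K(x).
$$

In the middle expression of (3), the terms with $m\le q$ are at most $K-p/q=\omega/q$, and the others are at most $(K-1)/(q+1)$. Thus $\phi_K(x)=\rho_K$.

Both quantities on the right of (4) bound $\phi_K$ on $\mathcal T_K$. If $\|x\|_1<C_K$, then $x\in\mathcal T_K$ attains the first. Otherwise, by Corollary 2, scaling $x$ down to throughput $C_K$ attains the second. ∎

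## V. Conclusion

The maximum throughput loss formula of Bi and Tang has been proved for all $K$ and $p$ from one counting identity and the maximization of a piecewise linear function of one variable. The argument also explains the form of the answer. The upper limit $p+K-1$ is the total weight of a covering vector, and the denominator is an integer because the best scale can be taken at a point where some path reaches rate one.
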